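# Limits of concave minorization for class prior estimation from positive and unlabelled data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In logistic regression for positive and unlabelled data, the label frequency $c$, and with it the class prior, can be fitted by minorization-maximization (MM). Łazęcka et al. (2021) proposed such an algorithm, CD+MM, and suggested looking for a minorant that is concave jointly in $c$ and the coefficients $b$. We determine how much this can gain in a correctly specified model. For every design, we bound how far any concave minorant can move $c$ once the likelihood is high. For suitable designs, a bound of the same order holds near the true $c$ after any fixed smooth reparametrisation. We then consider nondegenerate features with finite moments, a slope of norm $r\to0$ with $nr^4\to\infty$, and a start that is locally optimal in $b$. We find, with exact leading constants, the number of iterations needed to cover a fixed part of the distance to the true $c$. Its order is $r^{-4}$ for CD+MM, $r^{-4/3}$ if the update of $c$ is replaced by the best jointly concave step, and $r^{-1}$ for the best concave MM algorithm. Under one further nondegeneracy condition, smooth minorants that are concave observation by observation have optimal local rate $1-\Theta(r)$, even in data-dependent coordinates.

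**Keywords** Positive unlabelled learning · Class prior estimation · Logistic regression · Minorization-maximization algorithm · Lower bounds

**Mathematics Subject Classification** 62J12 · 62H30 · 90C26

## 1 Introduction

In positive and unlabelled (PU) learning the class $Y\in\{0,1\}$ is hidden. One observes features $X$ and a label $S$, which equals 1 for a randomly selected fraction $c$ of the positive examples and 0 otherwise. A registry of diagnosed patients is a typical example; see Bekker and Davis (2020) for a survey. The class prior is $\alpha=P(S=1)/c$, so estimating it amounts to estimating $c$.

If $P(Y=1|X)$ is logistic with coefficients $b$, one can maximise the log-likelihood $L(c,b)$ in both arguments (Teisseyre et al. 2020). This function is not concave. The CD+MM algorithm of Łazęcka et al. (2021) alternates between maximising it in $c$ and maximising concave minorants in $b$. The authors report that estimation is harder when $Y$ depends weakly on $X$, and they close by proposing a search for jointly concave minorants. One such minorant is the EM surrogate that treats $Y$ as missing (cf. Ward et al. 2009). We ask how good the best one can be.

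Earlier work constructs particular minorants or optimises within a family. The quadratic bound of Böhning and Lindsay (1988) was sharpened by Jaakkola and Jordan (2000). The latter bound is the best quadratic one for a single logistic term (de Leeuw and Lange 2009), and Anceschi et al. (2024) improve on it with piecewise quadratics. For PU data with a known prior, Song and Raskutti (2020) combine EM with a quadratic bound. Meng and van Dyk (1997) speed up EM by optimising over families of data augmentations. We know of no earlier lower bound for the PU likelihood that covers all concave minorants.

We make three contributions, all for a correctly specified model. First, we bound the step of every concave MM algorithm started at a high likelihood, for any design and dimension. We also show that no fixed geometry removes this obstruction for all designs.

Secondly, for a slope of small norm $r$ and a start that is locally optimal in $b$, we count the iterations needed to move $c$ a fixed distance towards its true value. The assumptions are stated in Sect. 4.

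| Method | Order |
|---|---|
| CD+MM | $r^{-4}$ |
| Update of $c$ replaced by the best step concave observation by observation | $r^{-4}$ |
| Update of $c$ replaced by the best jointly concave step | $r^{-4/3}$ |
| Best sequence of concave MM steps | $r^{-1}$ |

Thirdly, in the same regime we find the best local rate of minorants built observation by observation, over all coordinate systems.

Several ideas are borrowed. Counting the straight segments needed to follow a curved path is the method of Jarre (2013) for a constructed test function and of Allamigeon et al. (2018) for interior point methods. Transtrum et al. (2011) study narrow curved valleys in model fitting, and Hastie and Fithian (2013) stress that the prior is only weakly identified. Curvature that no reparametrisation removes goes back to Efron (1975) and Bates and Watts (1980).

Section 2 defines the algorithms, Sects. 3–5 contain the three contributions, and Sect. 6 concludes.

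## 2 Notation and assumptions

Let $x_i=(1,X_i^T)^T\in R^{p+1}$, $i=1,\dots,n$, with $n\ge3$. For $\theta=(c,b)\in\Theta=(0,1)\times R^{p+1}$ put $g_i(\theta)=c\sigma(x_i^Tb)$, where $\sigma$ is the logistic function and $b=(b_0,b_{-0})$. Given the features, the labels $s_i$ are independent Bernoulli variables with means $g_i^*=g_i(\theta^*)$, where $\theta^*=(c^*,\beta)\in\Theta$. The log-likelihood is

$$L=\sum_iL_i,\qquad L_i=s_i\log g_i+(1-s_i)\log(1-g_i).$$

The prior is estimated by $\bar s/c$, where $\bar s$ is the fraction of labelled examples.

Łazęcka et al. (2021, Lemmas 2 and 3) show that $L$ is concave in $c$ and that

$$L(c,\tilde b)\ge L(c,b)+(\tilde b-b)^T\nabla_bL(c,b)-\tfrac18\sum_i\big(x_i^T(\tilde b-b)\big)^2.\tag{1}$$

A *sweep* of CD+MM maximises $L$ in $c$ and then repeatedly maximises the right side of (1). We run this inner loop to convergence and do not count its cost.

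A *concave minorant* of $L$ at $\theta$ is a concave function $Q:\Theta\to[-\infty,\infty)$ with $Q\le L$ and $Q(\theta)=L(\theta)$. It may depend on the data and on earlier iterates in any way. We call $\theta\to\theta'$ an *MM step* if $Q(\theta')\ge Q(\theta)$ for some such $Q$. This includes block updates and inexact maximisation. A minorant is *termwise* if it is a sum of concave minorants of the $L_i$. Both updates of CD+MM are termwise, and so is EM.

**Lemma 1** *(i) If $\theta\to\theta'$ is an MM step, then $L\ge L(\theta)$ on the segment $[\theta,\theta']$.*

*(ii) Suppose that $L(\theta+t(\theta'-\theta))\ge L(\theta)+at$ on $[0,1]$ for some $a>0$. Let $J\subset(0,1)$ be a compact interval containing $c$ and $c'$. Then some concave minorant at $\theta$ is finite on $J\times R^{p+1}$ and has $\theta'$ as its unique maximiser.*

*Proof* (i) On the segment, $L\ge Q\ge Q(\theta)$.

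(ii) By smoothly truncating the variable $c$, extend $L$ from $J\times R^{p+1}$ to a function $\tilde L$ on $R^{p+2}$ with bounded Hessian. Every point can be written uniquely as $\theta+t(\theta'-\theta)+w$ with $w\perp\nabla L(\theta)$. Expand in $w$. The linear term is $O(|t||w|)$, so for some $C>0$

$$\tilde L\ge L(\theta)+\psi(t)-C|w|^2,\qquad \psi(t)=\tilde L(\theta+t(\theta'-\theta))-L(\theta)-at^2/2.$$

Here $\psi(0)=0$, $\psi(t)\ge at/2$ on $[0,1]$, and $|\psi''|\le2M$ for some $M$.

Define a continuous function $\chi$ as $\psi'(0)t-Mt^2$ for $t\le t_0$, as a line of positive slope on $[t_0,1]$, and as $\chi(1)-M'(t-1)-M(t-1)^2$ for $t\ge1$. If $t_0>0$ and the slope are small and $M'$ is large, then $\chi$ is concave, $\chi\le\psi$, and its only maximiser is 1. Take $Q=L(\theta)+\chi(t)-C|w|^2$ on $J\times R^{p+1}$ and $Q=-\infty$ elsewhere. □

All steps used in our upper bounds are exact maximisations of a minorant.

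## 3 Bounds valid for all concave minorants

### 3.1 Arbitrary designs

In this section we condition on the features. Let $m=\sum_ig_i^*$ be the expected number of labelled examples, and for $\Delta\ge0$ put

$$\Lambda=\Delta+4(p+3)\log n.$$

**Theorem 1** *With probability at least $1-1/n$, for all $\Delta\ge0$, every MM step $\theta\to\theta'$ with $L(\theta)\ge L(\theta^*)-\Delta$ satisfies*

$$\min\{1,|\log(c'/c)|\}\le8(\Lambda/m)^{1/4}.$$

The hypothesis persists along the iterations. So if the right side is below 1, changing the estimated prior by a factor $K>1$ takes at least $\frac18(m/\Lambda)^{1/4}\log K$ steps. The reason is that points of high likelihood have almost the same fitted values, whereas $\log g_i$ is strictly concave on every segment along which $c$ changes. The first fact follows from the usual bracketing argument (Wong and Shen 1995).

**Lemma 2** *Let $D(\theta)^2=\sum_i(\sqrt{g_i(\theta)}-\sqrt{g_i^*})^2$. With probability at least $1-1/n$, for all $\theta$ and $\Delta\ge0$, the inequality $L(\theta)\ge L(\theta^*)-\Delta$ implies $D(\theta)^2\le2\Lambda$.*

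*Proof* Partition $\Theta$ by the values of $\lfloor nc\rfloor$ and $\lfloor n\sigma(x_i^Tb)\rfloor$, $i\le n$. The latter values are determined by $n(n-1)$ half-spaces in $R^{p+1}$, which produce at most $(n(n-1)+1)^{p+1}$ membership patterns. Hence there are at most $n^{2p+3}$ cells.

On a cell, the supremum $\bar g_i$ and infimum $\underline g_i$ of $g_i$ differ by at most $2/n$. Put

$$\bar L=\sum_i[s_i\log\bar g_i+(1-s_i)\log(1-\underline g_i)],\qquad \bar D^2=\sum_i(\sqrt{\bar g_i}-\sqrt{g_i^*})^2.$$

Then $L\le\bar L$ and $D^2\le2\bar D^2+4$ on the cell. Moreover,

$$\mathbb E\,e^{(\bar L-L(\theta^*))/2}=\prod_i\Big(\sqrt{\bar g_ig_i^*}+\sqrt{(1-\underline g_i)(1-g_i^*)}\Big)\le e^{1-\bar D^2/2},$$

because the $i$th factor is at most $1+1/n-(\sqrt{\bar g_i}-\sqrt{g_i^*})^2/2$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all cells satisfy

$$\bar D^2\le L(\theta^*)-\bar L+2+(4p+8)\log n.$$

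The claim follows since $\log n\ge1$. □

*Proof of Theorem 1* By Lemmas 1 and 2, $D^2\le2\Lambda$ on $[\theta,\theta']$. Shortening the segment if necessary, assume that $d=|\log(c'/c)|\le1$. Let $\theta''$ be its midpoint. As $\sigma$ is log-concave,

$$g_i(\theta'')\ge\cosh(d/2)\sqrt{g_i(\theta)g_i(\theta')}.$$

With $k=\cosh(d/2)^{-1/2}$ and $e_i=|\sqrt{g_i}-\sqrt{g_i^*}|$, this gives

$$(1-k)\sqrt{g_i^*}\le e_i(\theta'')+\max\{e_i(\theta),e_i(\theta')\}.$$

Taking Euclidean norms yields $(1-k)\sqrt m\le(1+\sqrt2)\sqrt{2\Lambda}$. Finally, $1-k\ge1-(1+d^2/8)^{-1/2}\ge d^2/18$, so $d^2\le64\sqrt{\Lambda/m}$. □

### 3.2 Other parametrisations

One could instead require concavity in $(\log c,b)$, in the MLR parameters of Jaskie et al. (2020), or along the geodesics of a Riemannian metric. Each choice is described by a smooth affine connection on $\Theta$, whose geodesics solve $\ddot\theta=-\Gamma_\theta(\dot\theta)$ with $\Gamma_\theta$ a vector of quadratic forms. In a *geodesic MM step* the minorant need only be concave along a geodesic joining $\theta$ to $\theta'$. As before, $L\ge L(\theta)$ on that geodesic.

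**Theorem 2** *Fix a smooth connection and $\theta^*$ with $\beta_{-0}\ne0$. For almost every $z_0,\dots,z_p\in\{1\}\times R^p$ there are $a,C>0$ with the following property. Suppose that each $z_j$ occurs at least $n/(2p+2)$ times among the $x_i$. Then, with probability at least $1-1/n$, every geodesic MM step from a point with $|c-c^*|\le a$ and $L(\theta)\ge L(\theta^*)-\Delta$ satisfies*

$$|c'-c|\le C(\Lambda/n)^{1/4}.$$

Fixing the fitted values at $z_0,\dots,z_p$ defines a curve in $\Theta$. The proof shows that no connection can straighten more than a null set of these curves through $\theta^*$.

*Proof* Use the coordinates $\mu=1/c$ and $\gamma=b+(\log c,0,\dots,0)$. The reciprocal of the fitted value at $z$ is $F_z=\mu+e^{-\gamma^Tz}$. Put $E=E(z)=e^{-\gamma^{*T}z}$. A geodesic through $\theta^*$ with velocity $v=(v_\mu,v_\gamma)$ has there

$$\dot F_z=v_\mu-E\,v_\gamma^Tz,\qquad \ddot F_z=E\,(v_\gamma^Tz)^2-\Gamma^\mu(v)+E\,\Gamma^\gamma(v)^Tz.\tag{2}$$

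We claim that for almost every $z_0,\dots,z_p$, no $v\ne0$ makes all $\dot F_{z_j}$ and $\ddot F_{z_j}$ vanish. For linearly independent $z_j$, the equations $\dot F_{z_j}=0$ determine $v$ up to scale: $v_\mu=1$ and $v_\gamma^Tz_j=1/E(z_j)$. For this $v$, the function $\det(z_0,\dots,z_p)^2\ddot F_{z_0}$ is real analytic in the $z_j$. It suffices to show that it is not identically zero.

Suppose that it is. Choose a basis $e_1,\dots,e_p$ of unit vectors in $R^p$ with all $\beta_{-0}^Te_j\ne0$, and take $z_j=z_0+t_j(0,e_j)$ with $t_j\neq0$. Then

$$v_\gamma^T(0,e_j)=\frac{\exp(t_j\beta_{-0}^Te_j)-1}{t_jE(z_0)},$$

which is a nonconstant function of $t_j$ alone. The multiples of these vectors $v$ therefore fill an open subset of the hyperplane $\dot F_{z_0}=0$. Hence the quadratic form $\ddot F_z$ vanishes on the hyperplane $\dot F_z=0$, for every $z$.

Now take $z=(1,te_1)$, $v_\gamma=(0,e_1)$ and $v_\mu=Et$. Then $\dot F_z=0$, and each component of $\Gamma(v)$ is a polynomial in $Et$. By (2), $\ddot F_z$ is a polynomial in $(t,E)$ in which $t^2E$ has coefficient 1. Since $E$ is a nonconstant exponential function of $t$, the monomials $t^jE^k$ are linearly independent. This contradiction proves the claim.

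By compactness, $\max_j(|\dot F_{z_j}|+|\ddot F_{z_j}|)$ is bounded below at time 0 over all geodesics that start in a small neighbourhood $U$ of $\theta^*$ with $|v|=1$. These geodesics stay in a compact set for some time $t_0>0$. Decreasing $t_0$ and using Taylor's formula, we find that some $F_{z_j}$ oscillates on $[0,t]$ by at least a constant times $t^2$, for every $t\le t_0$.

On the other hand, by Lemma 2 the fitted values at the $z_j$ stay within $O(\sqrt{\Lambda/n})$ of their true values throughout the step. We may assume that $\Lambda/n$ is small, since otherwise the assertion holds for large $C$. These fitted values and $c$ determine $\theta$ continuously, so $\theta\in U$ if $a$ is small. The duration $t$ of the step thus satisfies $\min(t,t_0)^2=O(\sqrt{\Lambda/n})$, which gives the result. □

**Example 1** Let all but $\epsilon n$ observations, $\epsilon\le1/2$, be spread evenly over $z_0,\dots,z_p$, and let the rest lie in a fixed bounded set. For $p=1$ this is a nearly binary feature. Start at $c=c^*+a/2$, with $a$ small and with $b$ reproducing the true fitted values at the $z_j$. Then $\Delta=O(\epsilon n)$. Halving the error in $c$ takes at least a constant times $(\epsilon+n^{-1}\log n)^{-1/4}$ geodesic MM steps.

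## 4 Number of iterations under weak dependence

### 4.1 Shape of the likelihood

From now on we make the following assumption.

**(W)** The $X_i$ are i.i.d. copies of a fixed vector $X$ with all moments finite. The parameters $c^*$ and $\beta_0$ are fixed, and $\beta_{-0}=ru$ for a fixed unit vector $u$, where $r\to0$ and $nr^4\to\infty$. With $Z=u^TX$, the residual variance $V$ of the linear regression of $Z^2$ on $(1,X)$ is positive, and $\mathrm{Cov}(X)$ is nonsingular.

For standard normal features $V=2$. Put

$$\alpha_0=\sigma(\beta_0),\quad \pi=c^*\alpha_0,\quad \lambda=\frac{\pi}{1-\pi},\quad \omega^*=e^{\beta_0},\quad \rho=(V/4)^{1/4}(1-\alpha_0)\,r.$$

Introduce coordinates $\xi=(\zeta_0,\zeta,\omega)$ by

$$c\sigma(b_0)=\pi e^{r^2\zeta_0},\qquad \frac{b_{-0}}{1+e^{b_0}}=r(1-\alpha_0)u+r^2\zeta,\qquad e^{b_0}=\omega.\tag{3}$$

The true parameter is $\xi^*=(0,0,\omega^*)$. Let $W=(1,X^T,-(1-\alpha_0)^2Z^2/2)^T$, so that $\mathbb EWW^T$ is positive definite.

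**Lemma 3** *In probability, in $C^2$ on compact subsets of $R^{p+1}\times(\lambda,\infty)$,*

$$\frac{L(\xi)-L(\xi^*)}{nr^4}\to-\frac\lambda2\,\mathbb E\big(W^T(\xi-\xi^*)\big)^2.$$

*Proof* Here and in Sect. 5, a term $O(\cdot)$ indexed by $i$ may contain a factor polynomial in $|X_i|$. Averages of such factors are bounded by a constant with probability tending to one.

Let $\eta_i=\log g_i$ and $y_i=r(1-\alpha_0)Z_i+r^2\zeta^TX_i$. Taylor's formula for $\log\sigma(b_0+(1+\omega)y)$ gives

$$\eta_i=\log\pi+r^2\zeta_0+y_i-\tfrac12\omega y_i^2+y_i^3H(\omega,y_i),\qquad H(\omega,0)=-\tfrac16\omega(1-\omega),\tag{4}$$

where $H$ is smooth and its derivatives grow at most polynomially in $y$. Thus, together with derivatives of any fixed order,

$$d_i:=\eta_i(\xi)-\eta_i(\xi^*)=r^2W_i^T(\xi-\xi^*)+O(r^3).\tag{5}$$

On the compact sets considered, $c$ stays away from 1. So the derivatives of $L_i$ with respect to $\eta_i$ are bounded, and in $C^2$

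$$L_i(\xi)-L_i(\xi^*)=\frac{s_i-g_i^*}{1-g_i^*}\,d_i-\frac{(1-s_i)g_i^*}{2(1-g_i^*)^2}\,d_i^2+O(r^6).$$

The first terms are independent and centred. Each derivative of their sum has second moment $O(nr^4)$, uniformly in $\xi$. By the Sobolev embedding theorem, the sum has $C^2$ norm $O_P(\sqrt n\,r^2)=o_P(nr^4)$. The second terms give the stated limit by (5) and the law of large numbers. □

For $c\in(\pi,1)$ define

$$\omega(c)=\frac{\pi}{c-\pi},\quad \bar b(c)=(\log\omega(c),0,\dots,0),\quad f(c)=-\tfrac12(\omega(c)-\omega^*)^2,\quad A(c)=\Big(1-\frac\pi c\Big)^2\mathbb Ex_1x_1^T.$$

Thus $\omega(c)$ is the odds of the prior $\pi/c$. Write $\ell=L/(n\lambda)$. The next lemma says that $\ell$ has a nearly flat ridge close to the curve $\bar b$.

**Lemma 4** *Let $J\subset(\pi,1)$ be a compact interval. There is $\tau>0$ such that, with probability tending to one, $\ell(c,\cdot)$ is uniformly strongly concave on $|b-\bar b(c)|\le\tau$ for $c\in J$, with an interior maximiser $b_n(c)$. Put $f_n(c)=\ell(c,b_n(c))$. Then, in probability in $C^2(J)$,*

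$$b_n\to\bar b,\qquad \rho^{-4}\big(f_n-\ell(\theta^*)\big)\to f.$$

*In this tube around $\bar b$,*

$$\ell(c,b_n(c)+w)=f_n(c)-\tfrac12w^TA_n(c,w)w,\tag{6}$$

*where $A_n$ has bounded first derivatives and $A_n(c,0)\to A(c)$ uniformly.*

*Proof* By the uniform law of large numbers, $\ell$ converges locally in $C^3$ to $\lambda^{-1}\mathbb E[\pi\log g_1+(1-\pi)\log(1-g_1)]$. This limit is maximal on the curve $b=\bar b(c)$. There its Hessian in $b$ is $-A(c)$ and its second derivative in $c$ is $-c^{-2}$. The implicit function theorem and Taylor's formula give all the assertions except the limit of $f_n$.

For that limit, rewrite Lemma 3 in the coordinates $(\zeta_0,\zeta,c)$, using $\omega=\omega(c)+O(r^2)$ in $C^2$. The limit of $\rho^{-4}(\ell-\ell(\theta^*))$ is a strictly concave quadratic in $(\zeta_0,\zeta)$ with maximum $f(c)$. Hence $\ell(c,\cdot)$ has a critical point with bounded $(\zeta_0,\zeta)$. This point lies in the tube, so it equals $b_n(c)$. Differentiating the maximum value twice gives convergence in $C^2(J)$. □

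### 4.2 Exact asymptotics

Fix $c_0\in(\pi,1)$ with $c_0\ne c^*$, and fix $c_1$ strictly between $c_0$ and $c^*$. Start at $(c^0,b_n(c^0))$, where $c^0\to c_0$ in probability, and stop when $c$ reaches or passes $c_1$. Define:

- $T_1$, the number of sweeps of CD+MM;
- $T_2$, the least number of sweeps when the update of $c$ may be replaced by any MM step;
- $T_3$, the least number of MM steps, with no inner loop imposed.

**Theorem 3** *Assume (W). The following limits hold in probability. The integrals are over the interval between $\omega_0=\omega(c_0)$ and $\omega(c_1)$.*

$$\text{(i)}\qquad\rho^4\,T_1\to\int\frac{d\omega}{\omega^2(1+\omega)^2|\omega-\omega^*|},$$

$$\text{(ii)}\qquad\rho^{4/3}\,T_2\to\frac14\int\frac{d\omega}{\big(2\omega^4(1+\omega)^2|\omega-\omega^*|\big)^{1/3}},$$

$$\text{(iii)}\qquad\rho\,T_3\to\frac14\int\frac{d\omega}{\omega\sqrt{1+\omega}\,\big((\omega_0-\omega^*)^2-(\omega-\omega^*)^2\big)^{1/4}}.$$

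*(iv) If only termwise MM steps may replace the update of $c$, at least $\big(\frac{1-\pi}2-o_P(1)\big)T_1$ sweeps are needed.*

The exponents have a simple explanation. A segment of length $\delta$ strays from the curved ridge by about $\delta^2$, which costs $\delta^4$ in $\ell$. If it starts on the ridge, this cost must be covered by the gain $\rho^4\delta$, so $\delta\lesssim\rho^{4/3}$. An algorithm that stays below the ridge can use the whole height $\rho^4$, so $\delta\lesssim\rho$.

*Proof* Passing to subsequences, we may treat the convergence in Lemma 4 as deterministic. We take $c_0<c_1<c^*$; the other case follows by reversing the $c$ axis. Choose $J\subset(\pi,c^*)$ with $[c_0,c_1]$ in its interior, so that $f'>0$ on $J$. Write

$$\varepsilon=\rho^4,\qquad w=b-b_n(c),\qquad \|w\|^2=w^TA(c)w,\qquad \kappa(c)=\|\bar b''(c)\|=\frac1{c(c-\pi)}.$$

All error terms below are uniform over the steps.

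*Confinement.* Join the iterates by segments and cut the path where it first meets $c=c_1$. By Lemma 1, $\ell\ge f_n(c^0)$ on the path. Inside the tube, this forces $c\ge c^0$ and $|w|=O(\sqrt\varepsilon)$. So the path cannot reach the boundary of the tube, and on it

$$\ell=f_n(c)-\tfrac12(1+o(1))\|w\|^2.\tag{7}$$

Each inner step gains at least a constant times $|\nabla_b\ell|^2$. Hence every inner loop converges to $b_n(c)$.

*Segments.* Consider a segment $\theta_t$, $0\le t\le1$, along which $c$ changes to $c+\delta$. The second derivative of $w_t$ in $t$ is $-\delta^2b_n''(c+t\delta)$. The first coordinate of $b_n''$ is bounded away from zero, so on the path $\delta^2=O(\sqrt\varepsilon)$. Whenever $\delta=o(1)$, we have in $C^1[0,1]$

$$w_t=P(t)+o(\delta^2),\qquad P(t)=(1-t)w_0+tw_1+\tfrac12t(1-t)\delta^2\bar b''(c).\tag{8}$$

If also $w_0,w_1=O(\delta^2)$ and $\varepsilon=O(\delta^3)$, then (6) gives, again in $C^1[0,1]$,

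$$\ell(\theta_t)=f_n(c)+\varepsilon f'(c)\delta t-\tfrac12\|P(t)\|^2+o(\delta^4).\tag{9}$$

*Counting.* Suppose that all steps obey $|\delta|\le\varepsilon^k(G(c)+o(1))$, where $k>0$, $G\ge0$ is continuous and $1/G$ is integrable. Then their number is at least

$$(1-o(1))\,\varepsilon^{-k}\int_{c_0}^{c_1}\frac{dc}{G(c)}.$$

To see this, integrate $1/(G+a)$ over each step and let $a\downarrow0$. If $G>0$ and $\delta=\varepsilon^k(G(c)+o(1))$, this is the asymptotic number of steps. The integrals in the theorem result from the substitution

$$c=\pi\frac{1+\omega}{\omega},\qquad |dc|=\frac{\pi\,d\omega}{\omega^2},\qquad |f'|=\frac{\omega^2|\omega-\omega^*|}{\pi},\qquad \kappa=\frac{\omega^2}{\pi^2(1+\omega)}.$$

*Part (i).* On the ridge, $\partial_c\ell=f_n'(c)$ and $\partial_c^2\ell=-c^{-2}+o(1)$. As $\ell$ is concave in $c$, a sweep has $\delta=(1+o(1))\varepsilon c^2f'(c)$. This proves (i).

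*Part (iv).* A concave minorant of a differentiable function lies below its tangent plane at the point of contact. Apply this to the unlabelled terms, and use the concavity of $\log\sigma$ in the labelled ones. A termwise step then satisfies

$$0\le\nabla L(\theta)^T(\theta'-\theta)-n\bar s\,\big(\delta/c-\log(1+\delta/c)\big).$$

On the ridge the first term equals $n\lambda f_n'(c)\delta$. Hence $|\delta|\le(2+o(1))\varepsilon c^2f'(c)/(1-\pi)$, which proves (iv).

*Part (ii), lower bound.* Here $w_0=0$. By Lemma 1 and (7), $\delta\ge0$ and $\|w_t\|^2\le(2+o(1))\varepsilon f'\delta t$. Taking $t=1/4$ in (8) gives

$$\tfrac3{32}\kappa\delta^2\le(1+o(1))\big(\tfrac12+\tfrac14\big)\sqrt{2\varepsilon f'\delta}.$$

Thus $\delta\le(4+o(1))(2\varepsilon f'/\kappa^2)^{1/3}$.

*Part (ii), upper bound.* Fix $q\in(0,1)$. Take $\delta^3=128q\varepsilon f'/\kappa^2$ and $w_1=-\delta^2\bar b''/8$. By (9),

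$$\ell(\theta_t)-\ell(\theta_0)=\varepsilon f'\delta t\,\big(1-qt(3-4t)^2+o(1)\big).$$

Since $1-t(3-4t)^2=(1-t)(1-4t)^2\ge0$, Lemma 1(ii) applies. Letting $q\uparrow1$ proves (ii).

*Part (iii), lower bound.* Put $e(c)=f_n(c)-f_n(c^0)$. By (7), $\|w\|^2\le(2+o(1))e(c)$ on the path. Taking $t=1/2$ in (8) gives $\kappa\delta^2/8\le(2+o(1))\max_t\|w_t\|$. Therefore

$$|\delta|\le\varepsilon^{1/4}(G(c)+o(1)),\qquad G(c)=4\kappa^{-1/2}\big(2(f(c)-f(c_0))_+\big)^{1/4}.\tag{10}$$

*Part (iii), upper bound.* Fix $q\in(0,1)$ and let $h(c)=q\sqrt{2e(c)}$ for $c\ge c^0$. Define the point $\theta(c)$ by taking for $w$ the nonpositive multiple of $\bar b''(c)$ for which

$$\ell(\theta(c))=f_n(c)-\tfrac12h(c)^2=f_n(c^0)+(1-q^2)e(c).$$

This value increases strictly with $c$, and (6) gives $w=-(1+o(1))h\,\bar b''/\kappa$. All our iterates are of the form $\theta(c)$.

For the first step take $\delta^3=8q^2\varepsilon f'/\kappa^2$. Then $w_1=-(1+o(1))\delta^2\bar b''/2$, and (9) gives

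$$\ell(\theta_t)-\ell(\theta_0)=\varepsilon f'\delta t\,(1-q^2t^3+o(1)).$$

So Lemma 1(ii) applies.

For later steps take $\kappa\delta^2=16qh(c)$. Now $c-c^0\gtrsim\varepsilon^{1/3}$ and $\delta\asymp(\varepsilon(c-c^0))^{1/4}=O(c-c^0)$. Consequently $h_0=h(c)$ and $h_1=h(c+\delta)$ are both of order $\delta^2$, and (9) holds. In it we may replace $\|P(t)\|^2$ by $(h_t-B_t)^2$, where

$$h_t=(1-t)h_0+th_1\ge h_0,\qquad B_t=8qh_0t(1-t)\le2qh_0.$$

We have

$$(h_t-B_t)^2=h_t^2-B_t(2h_t-B_t)\le(1-t)h_0^2+th_1^2-16q(1-q)h_0^2\,t(1-t).$$

The error in (9) is small in $C^1$, so it differs from its own chord by $o(\delta^4)t(1-t)$. It follows that

$$\ell(\theta_t)\ge(1-t)\ell(\theta_0)+t\ell(\theta_1).$$

As $\ell(\theta_1)>\ell(\theta_0)$, Lemma 1(ii) applies again.

Fix a small $a>0$. Summing over dyadic ranges of $c-c^0$ shows that $O(a^{3/4}\varepsilon^{-1/4})$ steps have $c-c^0\le a$. The remaining steps have $\delta=q\varepsilon^{1/4}(G(c)+o(1))$, with $G$ as in (10). Let $a\downarrow0$ and then $q\uparrow1$. □

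**Remark 1** The starting point is the one that CD+MM itself produces. If $\pi<1/2$, its first sweep from the default $b=0$ ends at $(2\bar s,b_n(2\bar s))$ with probability tending to one, because the inner loop cannot leave the tube. So $\omega_0=1$. If also $\alpha_0\ne1/2$, part (i) shows that after $o(r^{-4})$ sweeps the estimated prior tends to $1/2$, whatever the true prior is.

**Remark 2** At our starting point $\Delta\asymp nr^4$ and $m\asymp n$. Taking $nr^4\ge\log n$ in part (iii) shows that the exponent $1/4$ in Theorem 1 cannot be improved.

**Remark 3** A polynomial minorant attains the order in part (ii). At $\theta=(c,b_n(c))$, for $c+\delta\in J$, take

$$Q(c+\delta,\tilde b)=L(\theta)+\delta\,\partial_cL(\theta)-M_2\delta^2-M_4\delta^4-\tfrac14\sum_i\big(x_i^T(\tilde b-b_n(c)-\delta b_n'(c))\big)^2,$$

with $M_2=\frac12n\lambda\max_J|f_n''|$ and $M_4=\frac1{16}\max_J\sum_i(x_i^Tb_n'')^2$. This function is jointly concave. To see that $Q\le L$, apply (1) at $(c+\delta,b_n(c+\delta))$ and expand $f_n$ and $b_n$ to first order. By Lemma 4, $M_2=O_P(n\rho^4)$ and $M_4\asymp n$, so between $c_0$ and $c_1$ its maximiser has $|\delta|\asymp\rho^{4/3}$.

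## 5 Termwise minorants in arbitrary coordinates

Theorem 2 leaves open the use of coordinates chosen from the data. We now allow these for termwise minorants. By Lemma 3, with probability tending to one $L$ has a nondegenerate local maximiser $\hat\xi$, and $\hat\xi\to\xi^*$.

Take any $C^2$ coordinates near this point. Let $Q=\sum_iQ_i$ be a minorant at $\hat\xi$ that is termwise concave in these coordinates, with each $Q_i$ twice differentiable there. Its *speed* is

$$\mathsf s=\min_{v\ne0}\frac{v^T\nabla^2L\,v}{v^T\nabla^2Q\,v}.$$

For a smooth MM iteration, $1-\mathsf s$ is the local rate of linear convergence (Lange et al. 2000). For EM it is the largest fraction of missing information (Dempster et al. 1977).

**Theorem 4** *Assume (W), and suppose that $Z^3$ is not almost surely a linear combination of $1$, $X$ and $Z^2$. Let $K\subset R^{p+1}\times(\lambda,\infty)$ be a compact box with $\xi^*$ in its interior. There is $C$ such that the following hold with probability tending to one.*

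*(i) In the coordinates $(c,b)$, every such minorant has $\mathsf s\le Cr^4$.*

*(ii) In any coordinates, possibly data-dependent, every such minorant has $\mathsf s\le Cr$.*

*(iii) In the coordinates (3), there are termwise quadratic minorants on $K$ for which each step multiplies $|\xi-\hat\xi|$ by at most $1-r/C$. Without the termwise restriction, the factor $1-1/C$ is attainable.*

A change of coordinates can cancel the terms of degree at most two in (4). It cannot cancel the cubic term, whose coefficient is not linear in $\omega$.

*Proof* Let $v$ be the tangent vector $\partial/\partial\omega$ at $\hat\xi$. Dots denote derivatives at $\hat\xi$ along the line with velocity $v$ in the chosen coordinates. As $\hat\xi$ is a critical point, $\ddot L=\partial_\omega^2L$. By Lemma 3, $0<-\ddot L\le Cnr^4$.

Concavity and minorization give $-\ddot Q_i\ge\max(0,-\ddot L_i)$. Since $\sum_i\ddot L_i<0$,

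$$-\ddot Q\ge\tfrac12\sum_i|\ddot L_i|\ge\tfrac12\sum_is_i|\ddot\eta_i|.\tag{11}$$

(i) On a line in $(c,b)$ we have $-\ddot\eta_i\ge(\dot c/c)^2=\hat\omega^{-2}(1+\hat\omega)^{-2}$. So (11) is at least a constant times $n$.

(ii) In the coordinates $\xi$ the line becomes a curve with some acceleration $a$. By (4) and (5),

$$\ddot\eta_i=a^T\nabla\eta_i+\partial_\omega^2\eta_i=k^T(\tilde W_i+O(r)),$$

where $k=(r^2a,r^3)$ and $\tilde W=(W,(1-\alpha_0)^3Z^3/3)$. Uniformly over unit vectors $e$,

$$\frac1n\sum_is_i\,|e^T(\tilde W_i+O(r))|\to\pi\,\mathbb E|e^T\tilde W|.$$

The limit is bounded away from zero, because the coordinates of $\tilde W$ are linearly independent. Hence (11) is at least a constant times $n|k|\ge nr^3$, whatever $a$ is.

(iii) By (5), the Hessian of $L_i$ in $\xi$ has norm at most $r^3M_i$ on $K$, where $M_i$ is polynomial in $|X_i|$. So

$$L_i(\xi)+\nabla L_i(\xi)^T(\xi'-\xi)-\tfrac12r^3M_i|\xi'-\xi|^2$$

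minorizes $L_i$ on $K$. The resulting MM step is projected gradient ascent with step size $1/M$, where $M=r^3\sum_iM_i=O(nr^3)$. By Lemma 3, all eigenvalues of $-\nabla^2L$ on $K$ are of exact order $nr^4$. The step is therefore a contraction with factor $1-r/C$. For the sum $L$ itself one may take $M$ of order $nr^4$, which gives the last claim. □

**Remark 4** Part (ii) covers every smooth EM algorithm that attaches latent variables to individual observations, provided that the complete-data log-likelihood of each observation is concave in a common parametrisation. No such augmentation has a largest fraction of missing information below $1-Cr$.

## 6 Conclusions and future work

Under (W), a jointly concave minorant can reduce the number of sweeps of CD+MM from order $r^{-4}$ to order $r^{-4/3}$, but only if it is not built observation by observation. Dropping the inner loop permits order $r^{-1}$, and no minorants concave in $(c,b)$ do better from the same start. The coordinates (3) remove this obstruction near the ridge. By Theorem 2, however, no fixed coordinates work for all designs.

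These bounds assume a correct model and a starting point of high likelihood. They concern MM algorithms and do not restrict, for example, a direct search over the profile likelihood in $c$. The steps attaining the constant in Theorem 3(iii) serve to prove sharpness, and it would be useful to find a simple algorithm of the same order. Extending Theorem 1 to misspecified models also remains open.
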